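\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ps}{\geq_{\mathcal{PS}}}
\newcommand{\pss}{>_{\mathcal{PS}}}
\newcommand{\nps}{\ngeq_{\mathcal{PS}}}
\newcommand{\pos}{\operatorname{pos}}

\title{Hierarchies of Manipulability among Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The order of Pathak and S\"onmez compares voting rules by inclusion of their sets of manipulable profiles. Within the approval and truncated Borda families, Teplova and Ianovski found just one hierarchy, and it requires exactly two voters. We ask which hierarchies scoring rules can form, and what is special about two voters. We assume a fixed tie-breaking order and $m\geq3$ candidates, and call a scoring vector generic if it avoids a certain finite set of hyperplanes. With two voters, any two generic rules are comparable, and they form a chain of exactly $\lceil m/2\rceil$ levels. The only other case in which all generic rules are comparable is that of three voters and three candidates. In fact, for every fixed number of voters greater than two, every partial order on $N$ elements is the manipulability order of some generic scoring rules with $12N+2$ candidates. No fixed number of candidates suffices for all finite partial orders, however many voters there are.
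\end{abstract}

\section{Introduction}

Since every non-dictatorial voting rule with at least three possible winners can be manipulated \citep{Gibbard,Satterthwaite}, a designer can only hope to choose a less manipulable rule over a more manipulable one. The usual way to make this choice is to attach a number to each rule. One can count the manipulable profiles \citep{Kelly,Aleskerov}, a problem that has been studied specifically for two voters \citep{Fristrup}, or ask how many honest votes a strategic one is worth \citep{Berker}. Any two rules can then be compared, but the verdict depends on the number chosen.

\citet{Pathak} ask for more. For them one mechanism is at least as manipulable as another if it can be manipulated at every profile where the other can. Such a verdict holds under every distribution of preferences, but there may be no verdict at all. \citet{Arribillaga} obtained comparisons among median voter schemes with a variant of this notion, based on individual preferences rather than profiles. The original notion was brought to scoring rules by \citet{Teplova}, whose paper is the closest to ours. They showed that no two approval rules are comparable, and that neither are two truncated Borda rules if there are three or more voters. With two voters the truncated Borda rules form a chain, which for some reason excludes the Borda rule itself.

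It is tempting to read this chain as an accident of one family in a tiny electorate, and to conclude that the order on scoring rules has no structure to speak of. We show that both readings are wrong. The chain reflects a phenomenon that holds for almost all scoring rules with two voters. With more voters hierarchies do not disappear. Given enough candidates, they take every possible finite shape.

Our main tool is the option set, the set of winners a voter can bring about given the other ballots. It is familiar from the theory of strategy-proofness \citep{Barbera,BarberaPeleg}, and Arribillaga and Mass\'o also use it for their variant of the order.

\subsection{Our contribution}

There are $n\geq2$ voters and $m\geq3$ candidates, and all rules break ties by the same fixed order.

For $n=2$ we determine the order on all scoring vectors that decrease strictly until they reach their minimum (Theorem~\ref{thm:two}). This explains both the truncated Borda chain and the exclusion of Borda. On generic vectors the order reduces to comparing one integer (Corollary~\ref{cor:chain}). We then show that all generic rules are comparable if and only if $n=2$ or $n=m=3$ (Theorem~\ref{thm:total}).

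For every $n\geq3$, generic rules with $12d+2$ candidates realise the coordinatewise order on $\{0,\dots,n-1\}^d$, and hence every partial order on $d$ elements (Theorem~\ref{thm:universal}). For this grid the number of candidates is optimal up to a factor $O(\log d)$, and up to a constant if $n\geq d$ (Proposition~\ref{prop:lower}). Finally, with enough candidates and suitable penalties at the bottom of the ballot, the truncated Borda chain reappears for every $n\geq3$ (Proposition~\ref{prop:penalty}).

\section{Preliminaries}

A profile $P=(P_1,\dots,P_n)$ lists a linear order over the candidates for each voter, and $P_{-i}$ omits voter $i$. A voting rule maps profiles to candidates. It is \emph{efficient} if it never elects a dominated candidate, that is, one to whom all voters prefer the same other candidate.

A \emph{scoring vector} is an $s\in\mathbb R^m$ with $s_1\geq\dots\geq s_m$ and $s_1>s_m$. Its rule, also written $s$, gives $s_p$ points for each appearance in position $p$ and elects a candidate with the highest total. Ties go to the candidate who \emph{precedes} the others in a fixed order, whose first three members are $A,B,C$. Lower case letters denote arbitrary candidates. For $1\leq j<m$, the $j$-approval vector $\alpha_j$ consists of $j$ ones followed by zeros, and the truncated Borda vector $\beta_j$ is $(j,j-1,\dots,1,0,\dots,0)$. Plurality is $\alpha_1$ and Borda is $\beta_{m-1}$.

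\begin{definition}[\citealp{Pathak}]
A rule $f$ is \emph{manipulable at} $P$ if for some voter $i$ and ballot $P_i'$, the order $P_i$ ranks $f(P_i',P_{-i})$ above $f(P)$. We write $f'\ps f$ if $f'$ is manipulable at every profile at which $f$ is, and $f'\pss f$ if in addition $f\nps f'$.

A partial order $X$ is \emph{realised} by rules $(f_x)_{x\in X}$, all with the same $n$ and $m$, if $f_y\ps f_x$ holds exactly when $y\geq x$.
\end{definition}

Given a profile, let $\pos(c)\in\mathbb Z^m$ count the appearances of $c$ in each position, so that the score of $c$ is $\pos(c)\cdot s$. Write $e_p$ for the unit vectors and $\|v\|=\frac12\sum_p|v_p|$. Every difference $\pos(c)-\pos(c')$ lies in the finite set
\[
D_n=\Big\{v\in\mathbb Z^m:\ \sum_pv_p=0,\ \|v\|\leq n\Big\},
\]
and it has norm $n$ only if $\pos(c)$ and $\pos(c')$ have disjoint supports.

\begin{definition}
A scoring vector $s$ is \emph{regular} if $s_p>s_{p+1}$ whenever $s_p>s_m$. It is \emph{generic} (for $n$ voters) if $v\cdot s\neq0$ for all nonzero $v\in D_n$.
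\end{definition}

The generic vectors are the scoring vectors outside finitely many hyperplanes. They are strictly decreasing, hence regular, and under them two candidates tie only if they have the same position counts. The truncated Borda vectors are regular too.

Every regular rule is efficient. Indeed, the winner has at least the average score, so he gets more than $s_m$ from some voter. A candidate dominating him would get strictly more from that voter, and no less from the others.

\begin{definition}
The \emph{option set} of voter $i$ under $f$ is
\[
O^f(P_{-i})=\{f(P_i',P_{-i}):P_i'\text{ a ballot}\}.
\]
We write $O^f\subseteq O^{f'}$ if the inclusion holds for all $i$ and $P_{-i}$.
\end{definition}

Under a scoring rule, a voter who can elect $g$ can do so with $g$ ranked first, since moving $g$ to the top neither lowers his score nor raises another.

\begin{lemma}\label{lem:option}
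If $f$ is efficient and $O^f\subseteq O^{f'}$, then $f'\ps f$.
\end{lemma}
\begin{proof}
Suppose $f'$ is not manipulable at $P$. Then $w=f'(P)$ is the favourite of each voter $i$ in $O^{f'}(P_{-i})$. As $f(P)$ lies in all these sets, every voter ranks $w$ at least as high as $f(P)$. Efficiency gives $f(P)=w$, and no voter has anything better than $w$ in $O^f(P_{-i})$.
\end{proof}

\section{Two voters}

Throughout this section $n=2$. We will see that the place of a regular rule in the order is decided by three invariants (Theorem~\ref{thm:two}). For regular $s$ let $\mu(s)=\max_q(s_q+s_{m+1-q})$, and put
\begin{align*}
k(s)&=|\{p:s_1+s_p>\mu(s)\}|,\\
\ell(s)&=|\{p:s_1+s_p\geq\mu(s)\}|,\\
T(s)&=\{q<m:s_q+s_{m+1-q}=\mu(s)\}.
\end{align*}
The indices $q=1$ and $q=m$ give the same sum, and $s_{m+1-q}<s_1$ for $q<m$. It follows that
\begin{equation}\label{eq:basic}
\emptyset\neq T(s)\subseteq\{1,\dots,k(s)\},\qquad k(s)<m,\qquad \ell(s)=m\iff1\in T(s).
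\end{equation}

The ballot in the next proof is the usual greedy manipulation (\citealp{Bartholdi}; compare Lemma 5 of \citealp{Teplova}).

\begin{lemma}\label{lem:menu}
Let $s$ be regular and let the other voter's ballot be $b_1\dots b_m$. Then $b_p$ is in the option set if and only if either $p\leq k(s)$, or $k(s)<p\leq\ell(s)$ and $b_p$ precedes $b_q$ for all $q\in T(s)$.
\end{lemma}
\begin{proof}
Rank $b_p$ first and the rest in reverse order. Then $b_p$ has $s_1+s_p$ points. A candidate $b_q$ with $q>p$ has at most $s_2+s_p$, which is less. A candidate $b_q$ with $q<p$ has $s_q+s_{m+1-q}\leq\mu(s)$, with equality only for $q\in T(s)$. So either condition is sufficient.

Now let $p>k(s)$ and suppose some ballot elects $b_p$. His score is at most $s_1+s_p\leq\mu(s)$. Take $q\in T(s)$, so that $q<p$ by \eqref{eq:basic}. The candidates $b_1,\dots,b_q$ do not fit into the last $q-1$ positions, so some $b_{q'}$ with $q'\leq q$ has at least $s_{q'}+s_{m+1-q}$ points. Since $s_q=\mu(s)-s_{m+1-q}>s_m$, regularity shows that this exceeds $\mu(s)$ if $q'<q$. Hence $q'=q$, and $b_q$ has at least $\mu(s)$ points. For $b_p$ to win we need $s_1+s_p=\mu(s)$, and $b_p$ must precede $b_q$.
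\end{proof}

\begin{lemma}\label{lem:nested}
For regular $s,t$: $O^s\subseteq O^t$ if and only if
\begin{equation}\label{eq:criterion}
\ell(s)\leq k(t),\quad\text{or}\quad k(s)\leq k(t),\ \ \ell(s)\leq\ell(t)\ \text{ and }\ T(t)\subseteq T(s).
\end{equation}
\end{lemma}
\begin{proof}
Sufficiency is immediate from Lemma~\ref{lem:menu}. For necessity, suppose $O^s\subseteq O^t$ and $p=\ell(s)>k(t)$. We choose three ballots for the other voter.

Put the last candidate of the tie-breaking order in position $k(s)$. He is an option under $s$, hence under $t$, so $k(s)\leq k(t)$. Next put $A$ in position $p$. He is an option under $s$, so $p\leq\ell(t)$. Finally, if there were a $q\in T(t)\setminus T(s)$, then $q<p$, and we could put $A$ in position $q$ and $B$ in position $p$. This would make $B$ an option under $s$ but not under $t$.
\end{proof}

\begin{lemma}\label{lem:converse}
For regular $s,t$: if $O^s\not\subseteq O^t$, then $t\nps s$.
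\end{lemma}
\begin{proof}
Case one: $s_2>s_m$.

Take a ballot of voter 2 against which $g$ is an option under $s$ but not under $t$. Let $w$ be its top candidate and $p$ the position of $g$, so $p>k(t)\geq1$. Complete the profile as follows.
\[
\begin{array}{|c|l|}
\hline
\text{Voter 1}&g\ w\ \dots\\\hline
\text{Voter 2}&w\ \dots\ g\ \dots\\\hline
\end{array}
\]
All other candidates are dominated by $w$, so both rules elect $g$ or $w$.

Under $t$, $g$ is not an option for voter 1. Thus $w$ wins and nobody can manipulate.

Under $s$, $w$ has $s_1+s_2$ points and $g$ has $s_1+s_p$. If $p>2$, $w$ wins on points. If $p=2$, then $k(t)=1$, and \eqref{eq:basic} gives $T(t)=\{1\}$ and $\ell(t)=m$. As $g$ is not an option under $t$, $w$ must precede $g$, so $w$ wins the tie. In either case voter 1 can manipulate in favour of $g$.

Case two: $s_2=s_m$.

Now $s$ is the plurality rule, with $k(s)=1$, $\ell(s)=m$ and $T(s)=\{1\}$. If $T(t)=\{1\}$ then \eqref{eq:criterion} would hold, so $T(t)$ contains some $q$ with $1<q<m$. In the profile below voter 1 ranks $A$ in position $q$.
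\[
\begin{array}{|c|l|}
\hline
\text{Voter 1}&C\ \dots\ A\ \dots\ B\\\hline
\text{Voter 2}&B\ C\ \dots\\\hline
\end{array}
\]
Under $s$, $B$ wins the tie, and voter 1 gains by voting for $A$. Under $t$, Lemma~\ref{lem:menu} shows that $B$ is not an option for voter 2. The remaining candidates are dominated by $C$, so $C$ wins and nobody can manipulate.
\end{proof}

\begin{theorem}\label{thm:two}
For $n=2$ and regular $s,t$: $t\ps s$ if and only if \eqref{eq:criterion} holds.
\end{theorem}
\begin{proof}
Combine Lemmas~\ref{lem:option}, \ref{lem:nested} and \ref{lem:converse}.
\end{proof}

For $j\leq m-2$ the invariants $(k,\ell,T)$ of $\beta_j$ are $(j,m,\{1\})$, which gives the chain of \citet{Teplova}. Those of Borda are $(m-1,m,\{1,\dots,m-1\})$. It falls out of the chain because it has both a larger $k$ and a larger $T$. The chain is continued instead by the Dowdall vector $(1,\frac12,\dots,\frac1m)$. Its invariants are $(m-1,m,\{1\})$, so it is at least as manipulable as every regular rule.

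\begin{corollary}\label{cor:chain}
For $n=2$ and generic $s,t$: $t\ps s$ if and only if $\ell(t)\geq\ell(s)$. On generic vectors $\ell$ takes exactly the $\lceil m/2\rceil$ integer values with $m/2<\ell\leq m$.
\end{corollary}
\begin{proof}
Let $s$ be generic with $k<\ell$. Then $s_1+s_\ell=s_q+s_{m+1-q}$ for each $q\in T$, which by genericity forces $q=1$ and $\ell=m$. Since $s$ is strictly decreasing, $k=m-1$. So a generic vector has either $k=\ell<m$ or $(k,\ell,T)=(m-1,m,\{1\})$. For such invariants \eqref{eq:criterion} is equivalent to $\ell(s)\leq\ell(t)$.

For $q\in T$ we have $\ell\geq\max(q,m+1-q)>m/2$. Generic vectors near plurality have $\ell=m$. If $m/2<j<m$, the vector $(3,2,\dots,2,0,\dots,0)$ with $j$ nonzero entries has $\mu=4$, while $s_1+s_p$ is at least 5 for $p\leq j$ and is 3 otherwise. Generic vectors near it therefore have $\ell=j$.
\end{proof}

Among the non-generic vectors, the set $T$ allows much more.

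\begin{corollary}\label{cor:twouniversal}
For $n=2$ and $m=2N+1$: every partial order on $N$ elements is realised by strictly decreasing scoring vectors.
\end{corollary}
\begin{proof}
Sending an element to the set of elements below or equal to it embeds the order into the subsets of an $N$-element set. For $I\subseteq\{2,\dots,N+1\}$, obtain $s^I$ from Borda by subtracting $\frac12$ in each position of $I$. Then $k=m-1$, $\ell=m$, and $T$ consists of the $q<m$ with $q,m+1-q\notin I$. By Theorem~\ref{thm:two}, $s^J\ps s^I$ if and only if $I\subseteq J$.
\end{proof}

\section{Three or more voters}

From now on $n\geq3$. We first show that the generic rules cease to form a chain, with one exception (Theorem~\ref{thm:total}), and then that with enough candidates they realise any finite partial order (Theorem~\ref{thm:universal}).

Say that $s$ is \emph{close to} a scoring vector $y$ if $s$ is generic and $v\cdot s>0$ for every $v\in D_n$ with $v\cdot y>0$. Such vectors exist for every $y$, and they preserve all strict inequalities between scores under $y$.

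\begin{lemma}\label{lem:first}
For $n\geq3$: if $s$ is close to $\alpha_1$ and $t$ is close to $\alpha_j$ with $j\geq2$, then $s\nps t$.
\end{lemma}
\begin{proof}
Let voter 1 rank $g\,w\dots$ and everyone else $w\,g\dots$. Every strictly decreasing vector elects $w$, so only voter 1 is dissatisfied. Under $s$ he cannot elect $g$, who has at most one first place against at least $n-1\geq2$. Under $t$ he moves $w$ to the bottom. Then $g$ has $n$ approvals against the $n-1$ of $w$, and dominates everyone else, so $g$ wins.
\end{proof}

\begin{lemma}\label{lem:four}
For $n\geq4$: if $s$ is close to $\alpha_1$ and $t$ is close to $\alpha_2$, then $t\nps s$.
\end{lemma}
\begin{proof}
Let $q=\lfloor n/2\rfloor\geq2$.
\[
\begin{array}{|c|l|}
\hline
q\text{ voters of type 1}&g\ w\ c\ \dots\\\hline
q-1\text{ voters of type 2}&w\ c\ g\ \dots\\\hline
n-2q+1\text{ voters of type 3}&c\ w\ g\ \dots\\\hline
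\end{array}
\]
Under $t$, $w$ wins with $n$ approvals, while $g$ and $c$ have at most $n-2$. A dissatisfied voter prefers only his top choice to $w$. He cannot raise that candidate's score, and $w$ keeps at least $n-1$ approvals. So nobody can manipulate.

Under $s$, $w$ has fewer first places than $g$, so the winner is $g$ or $c$. A voter whose top choice is the other of these two prefers $w$ to the winner. Let him swap his top two candidates. Now $w$ has $q$ first places and $n-q$ second places. Each of $g$ and $c$ has at most $q$ first places and at least one third place, and the rest are dominated. So $w$ wins.
\end{proof}

\begin{lemma}\label{lem:three}
For $n=3$, $m\geq4$: if $s$ is close to $\alpha_1$ and $t$ is close to $\alpha_{m-1}$, then $t\nps s$.
\end{lemma}
\begin{proof}
In the profile below voter 2 ranks $c$ last and voter 3 ranks $g$ last.
\[
\begin{array}{|c|l|}
\hline
\text{Voter 1}&c\ g\ w\ \dots\\\hline
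\text{Voter 2}&g\ w\ \dots\ c\\\hline
\text{Voter 3}&w\ \dots\ g\\\hline
\end{array}
\]
Under $s$, $w$ has $s_1+s_2+s_3$ points, $g$ and $c$ have at most $s_1+s_2+s_m$, and the rest are dominated. So $w$ wins, and voter 1 can manipulate by giving $g$ a second first place.

Under $t$, $w$ wins for the same reason. Any candidate whom a voter prefers to $w$ is ranked last by a different voter. Such a candidate cannot be elected, because with $m\geq4$ there is always a candidate whom nobody ranks last.
\end{proof}

\begin{lemma}\label{lem:threethree}
For $n=m=3$ and generic $s=(1,x,0)$, $t=(1,x',0)$: if $x\leq x'$, then $t\ps s$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:option} it suffices to show that option sets grow with $x$. Let a voter rank $g$ first, and consider the positions of $g$ on the other two ballots.

If $g$ is first on one of them, the voter can order the two rivals oppositely to that ballot. They end with at most $1+x<2$ points each, so $g$ is an option for every $x$.

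If $g$ is second on both, he ends with $1+2x$ points. If the two ballots differ, the rivals end with at most $1+x$, and $g$ wins. If they agree, $g$ is an option exactly when $x>\frac12$ (genericity excludes $x=\frac12$).

Otherwise $g$ ends with at most the average score $1+x$, and can win only in a three-way tie. By genericity, whether a given ballot produces such a tie does not depend on $x$.
\end{proof}

\begin{theorem}\label{thm:total}
For $n\geq2$, $m\geq3$: the generic scoring rules are pairwise comparable if and only if $n=2$ or $n=m=3$.
\end{theorem}
\begin{proof}
Comparability follows from Corollary~\ref{cor:chain} and, after an affine rescaling of the vectors, Lemma~\ref{lem:threethree}. In the remaining cases Lemmas~\ref{lem:first}, \ref{lem:four} and \ref{lem:three} give an incomparable pair.
\end{proof}

We turn to the main construction. We build a vector that admits $d$ independent ties, each of which needs all $n$ voters. In such a tie only one of the two tied candidates is ever ranked first. A manipulator may as well rank his target first, so resolving the tie in favour of that candidate can only enlarge option sets.

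Fix $d\geq1$ and $m\geq12d+2$, and put
\[
\gamma=\frac{n-2}{n-1},\qquad\eta=\frac1{4n},\qquad a_j=d+3j-1\quad(1\leq j\leq d).
\]
The triples $\{a_j,a_j+1,a_j+2\}$ partition the positions $d+2,\dots,4d+1$. Choose numbers
\begin{gather*}
\gamma>z_{a_1}>z_{a_1+2}>z_{a_2}>z_{a_2+2}>\dots>z_{a_d}>z_{a_d+2}>\gamma-\eta,\\
\eta>z_{4d+2}>\dots>z_{m-1}>0
\end{gather*}
which, together with $z_1=1$, are linearly independent over $\mathbb Q$. Complete the vector $z$ by
\[
z_m=0,\qquad z_{a_j+1}=z_{a_j},\qquad z_{j+1}=\frac{1+(n-2)z_{a_j}+z_{a_j+2}}{n-1}\quad(1\leq j\leq d).
\]
Then $1>z_2>\dots>z_{d+1}>1-\eta>\gamma$ and $\gamma-\eta>\eta$. So $z$ is strictly decreasing apart from the equalities $z_{a_j}=z_{a_j+1}$. It is orthogonal to the zero-sum vectors
\[
u^j=e_{a_j}-e_{a_j+1},\qquad r^j=e_1+(n-2)e_{a_j}+e_{a_j+2}-(n-1)e_{j+1}-e_m .
\]
Let $U$ be the set of integer combinations of $u^1,\dots,u^d$.

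\begin{lemma}\label{lem:relations}
If $v\in D_n$ and $v\cdot z=0$, then either $v\in U$, or $\|v\|=n$ and $v\in\pm r^j+U$ for some $j$.
\end{lemma}
\begin{proof}
Put $\lambda_j=-v_{j+1}/(n-1)$ and $\kappa_j=-v_{a_j+1}$. The rational vector
\[
v-\sum_j\lambda_jr^j-\sum_j\kappa_ju^j
\]
is orthogonal to $z$ and vanishes in the positions $j+1$ and $a_j+1$ for all $j$. By linear independence it vanishes in all positions other than $m$. Its entries sum to zero, so it is zero. In particular $\lambda_j=v_{a_j+2}$ is an integer.

Positions 1 and $m$ contribute $2|\sum_j\lambda_j|$ to $\sum_p|v_p|$. Position $j+1$ contributes $(n-1)|\lambda_j|$, and the $j$th triple contributes at least as much. Hence
\[
n\geq\|v\|\geq\Big|\sum_j\lambda_j\Big|+(n-1)\sum_j|\lambda_j|.
\]
Since $n\geq3$, we have $2(n-1)>n$. So either all $\lambda_j$ vanish, or a single one is $\pm1$, the rest vanish, and $\|v\|=n$.
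\end{proof}

Take positive $\delta_1,\dots,\delta_d$, linearly independent over $\mathbb Q$. For $\theta\in\{0,\dots,n-1\}^d$ define
\[
s^\theta=z+\sum_j\delta_j\big((\theta_j-\tfrac12)e_{a_j+2}-e_{a_j+1}\big).
\]
We take the $\delta_j$ so small that $v\cdot s^\theta$ has the sign of $v\cdot z$ for all $\theta$ and all $v\in D_n$ with $v\cdot z\neq0$. Observe that
\begin{equation}\label{eq:values}
u^j\cdot s^\theta=\delta_j,\qquad r^j\cdot s^\theta=\delta_j(\theta_j-\tfrac12).
\end{equation}
Thus $s^\theta$ is strictly decreasing. It is also generic: if $0\neq v\in D_n$ and $v\cdot z=0$, then by Lemma~\ref{lem:relations} and \eqref{eq:values}, $v\cdot s^\theta$ is a nontrivial rational combination of the $\delta_j$.

\begin{lemma}\label{lem:monotone}
If $\theta\leq\theta'$ coordinatewise, then $s^{\theta'}\ps s^\theta$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:option} it suffices to show that if $g$ wins under $s^\theta$ at a profile where some voter ranks him first, then he also wins there under $s^{\theta'}$. Take $c\neq g$ and let $v=\pos(g)-\pos(c)$. If $v=0$, then $g$ precedes $c$ and beats him under both rules. Otherwise $v\cdot s^\theta>0$, and we need $v\cdot s^{\theta'}>0$.

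If $v\cdot z\neq0$ or $v\in U$, the sign does not depend on $\theta$. In the remaining case Lemma~\ref{lem:relations} gives $\|v\|=n$, so $\pos(g)$ and $\pos(c)$ have disjoint supports. As $g$ has a first place, $v_1>0$. Therefore $v\in r^j+U$ for some $j$, with a plus sign, and \eqref{eq:values} gives $v\cdot s^{\theta'}\geq v\cdot s^\theta$.
\end{proof}

\begin{lemma}\label{lem:witness}
For $1\leq j\leq d$ and $0\leq h\leq n-2$, there is a profile at which $s^\theta$ is manipulable if and only if $\theta_j>h$.
\end{lemma}
\begin{proof}
Two candidates $g$ and $w$ are placed as follows.
\[
\begin{array}{|c|c|c|}
\hline
&\text{position of }g&\text{position of }w\\\hline
\text{Voter 1}&1&2\\\hline
n-2-h\text{ voters}&a_j&j+1\\\hline
h\text{ voters}&a_j+1&j+1\\\hline
\text{Voter }n&a_j+2&j+1\\\hline
\end{array}
\]
Call the other candidates fillers, and choose disjoint sets $G_0,G_1,G_2$ of $4d$ fillers each. The group of voter $i$ is $G_{i\bmod3}$. He fills the free places among his top $4d+1$ from his group, and completes his ballot arbitrarily.

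A filler belongs to the group of at most $\lceil n/3\rceil\leq n-2$ voters. He gets at most 1 from each of these and less than $\eta$ from every other voter, so his score is below $n-\frac74$. This bound survives any change of ballot by a voter to whose group he belongs. On the other hand, $w$ gets more than $1-\eta$ from every voter. His score exceeds $n-\frac14$, and it exceeds $n-\frac54$ after any change to one ballot. Finally, $g$ has less than $1+(n-1)\gamma=n-1$ points. So $w$ wins.

A voter other than voter 1 prefers only members of his own group to $w$. By the bounds above he cannot elect any of them.

Voter 1 prefers only $g$ to $w$. He maximises the lead of $g$ over $w$ by ranking $g$ first and $w$ last, and this lead is
\[
(r^j-hu^j)\cdot s^\theta=\delta_j(\theta_j-h-\tfrac12).
\]
If $\theta_j\leq h$ it is negative, and he cannot manipulate. If $\theta_j>h$, let him cast such a ballot with his group in positions $2,\dots,4d+1$. All fillers remain below $n-\frac74$, hence behind $w$, and $g$ wins.
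\end{proof}

\begin{theorem}\label{thm:universal}
For $n\geq3$, $d\geq1$ and $m\geq12d+2$: the coordinatewise order on $\{0,\dots,n-1\}^d$ is realised by generic scoring rules. In particular, so is every partial order on at most $d$ elements.
\end{theorem}
\begin{proof}
If $\theta\leq\theta'$, apply Lemma~\ref{lem:monotone}. Otherwise $\theta_j>\theta_j'$ for some $j$, and Lemma~\ref{lem:witness} with $h=\theta_j'$ gives $s^{\theta'}\nps s^\theta$. A partial order on at most $d$ elements embeds in $\{0,1\}^d$, as in Corollary~\ref{cor:twouniversal}.
\end{proof}

For instance, fourteen candidates suffice for a strict chain of $n$ rules. More generally, $12d+2$ candidates suffice for any partial order on at most $n$ elements that is an intersection of $d$ linear orders, that is, has dimension at most $d$ in the sense of \citet{Dushnik}.

Adding voters cannot replace adding candidates. The proof is a count of sign patterns, of the kind commonly used to bound VC dimension.

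\begin{proposition}\label{prop:lower}
Let $H\geq2$. If $\{0,\dots,H-1\}^d$ is realised by scoring rules with $m$ candidates and any number of voters, then
\[
m\geq\frac{d}{2+7\log_Hd}.
\]
In particular, for $n\geq\max(3,d)$ the least $m$ for which $\{0,\dots,n-1\}^d$ is realised by scoring rules with $n$ voters lies between $d/9$ and $12d+2$.
\end{proposition}
\begin{proof}
Let the rules be $f_\theta$. For $1\leq j\leq d$ and $0\leq h\leq H-2$, let $\theta^-$ be the least point of the grid with $j$th coordinate $h+1$, and $\theta^+$ the greatest with $j$th coordinate $h$. Since $\theta^-\not\leq\theta^+$, there is a profile at which $f_{\theta^-}$ is manipulable and $f_{\theta^+}$ is not. At this profile $f_\theta$ is manipulable exactly when $\theta_j>h$. These $d(H-1)$ profiles therefore distinguish all $H^d$ rules.

Whether $s$ is manipulable at a given profile is determined by the signs of the score differences at that profile and after a change to one ballot. Each such difference has the form
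\[
\big(\pos(c)-\pos(c')+e_p-e_{p'}+e_q-e_{q'}\big)\cdot s,
\]
which gives at most $m^6$ linear forms in $s$. Thus some $L\leq d(H-1)m^6$ linear forms on $\mathbb R^m$ have at least $H^d$ sign patterns.

Let $F(L,m)$ be the largest possible number of patterns. A new nonzero form splits the convex region of an old pattern only if that region meets its kernel, and then into at most three parts. So $F(L,m)\leq F(L-1,m)+2F(L-1,m-1)$, and by induction $F(L,m)\leq(2L+1)^m$. We may assume $m<d$, and then
\[
H^d\leq(2dHm^6)^m\leq(H^2d^7)^m.
\]
Taking logarithms gives the bound.
\end{proof}

The rules $s^\theta$ differ very little: by Lemma~\ref{lem:relations} they coincide on every electorate of fewer than $n$ voters. We end with a hierarchy of another kind, in which the top of the vector runs through the truncated Borda family.

Fix $K\geq2$, $m>n^2K+n$ and an irrational $\rho$ with $1<\rho<1+1/K$. For $1\leq j\leq K$ let
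\[
y^j=\Big(1,\tfrac{j-1}j,\dots,\tfrac1j,\,0,\dots,0,\,-\rho,\,\underbrace{-n,\dots,-n}_{(n-1)K}\Big),\qquad
\hat\beta_j=y^j+\varepsilon\beta_{m-1}.
\]
Here $\varepsilon>0$ is small enough to preserve all strict inequalities between scores under each $y^j$. The Borda term serves only to make the rules efficient.

\begin{proposition}\label{prop:penalty}
For $n\geq3$, $K\geq2$ and $m>n^2K+n$: $\hat\beta_K\pss\dots\pss\hat\beta_1$.
\end{proposition}
\begin{proof}
We count points according to $y^j$, and call an award of $-n$ a veto. Fix a voter, and let $\sigma_j(g)$ be the score of $g$ from the other voters. We claim that $g$ is an option if and only if $\sigma_j(g)+1>0$.

This quantity is never zero. It is at most $-1$ if another voter vetoes $g$, irrational if another voter gives him $-\rho$, and at least 1 if neither happens. Each ballot gives nonzero points to at most $nK+1$ candidates, so in every profile some candidate has score 0. Hence $g$ is not an option if $\sigma_j(g)+1<0$.

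If $\sigma_j(g)+1>0$, let the voter rank $g$ first and fill positions $2,\dots,K$ with candidates vetoed by another voter. Let him also veto all $c\neq g$ with $\sigma_j(c)>0$, of whom there are at most $(n-1)K$. Every rival ends with at most 0 points, and $g$ wins. This proves the claim.

Since $y^j\leq y^{j+1}$ coordinatewise, option sets grow with $j$, and Lemma~\ref{lem:option} gives $\hat\beta_{j+1}\ps\hat\beta_j$. For strictness, let voter 1 rank $g\,w\dots$ and let everyone else rank $w$ first. Voter 2 puts $g$ in position $j+1$, voter 3 gives him $-\rho$, and any remaining voters put him in position $K+1$. Both rules elect $w$, and the only possible manipulation is by voter 1 in favour of $g$. For this voter
\[
\sigma_j(g)+1=1-\rho<0<1+\tfrac1{j+1}-\rho=\sigma_{j+1}(g)+1,
\]
so he can manipulate $\hat\beta_{j+1}$ but not $\hat\beta_j$.
\end{proof}

\section{Conclusion}

For scoring rules with a fixed tie-breaking order and $m\geq3$ candidates, the picture is as follows.
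\begin{enumerate}
\item For $n=2$, the order on regular rules is inclusion of option sets, and the generic rules form a chain of $\lceil m/2\rceil$ levels.
\item For $n\geq3$, the generic rules are pairwise comparable only when $n=m=3$.
\item For every $n\geq2$, every partial order on $N$ elements is realised with at most $12N+2$ candidates. For $n\geq3$ the rules can be taken generic.
\item No fixed number of candidates realises all finite partial orders, even if the number of voters is free.
\end{enumerate}

What sets two voters apart, then, is that for every $m$ almost all scoring rules belong to a single chain. We leave two questions open. The first is to describe the two-voter order on vectors that are not regular, where efficiency can fail and Lemma~\ref{lem:option} need not apply. The second is whether the logarithm in Proposition~\ref{prop:lower} can be removed for $H=2$.

\begin{thebibliography}{99}

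\bibitem[Aleskerov et al.(2011)]{Aleskerov}
Aleskerov, F., D. Karabekyan, M.\,R. Sanver, and V. Yakuba (2011). \emph{An individual manipulability of positional voting rules}. SERIEs, \textbf{2}, 431--446.

\bibitem[Arribillaga and Mass\'o(2016)]{Arribillaga}
Arribillaga, R.\,P. and J. Mass\'o (2016). \emph{Comparing generalized median voter schemes according to their manipulability}. Theoretical Economics, \textbf{11(2)}, 547--586.

\bibitem[Barber\`a(1983)]{Barbera}
Barber\`a, S. (1983). \emph{Strategy-proofness and pivotal voters: a direct proof of the Gibbard-Satterthwaite theorem}. International Economic Review, \textbf{24(2)}, 413--417.

\bibitem[Barber\`a and Peleg(1990)]{BarberaPeleg}
Barber\`a, S. and B. Peleg (1990). \emph{Strategy-proof voting schemes with continuous preferences}. Social Choice and Welfare, \textbf{7}, 31--38.

\bibitem[Bartholdi et al.(1989)]{Bartholdi}
Bartholdi, J.\,J., C.\,A. Tovey, and M.\,A. Trick (1989). \emph{The computational difficulty of manipulating an election}. Social Choice and Welfare, \textbf{6(3)}, 227--241.

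\bibitem[Berker et al.(2026)]{Berker}
Berker, R.\,E., V. Conitzer, E. Hartman, J. Liu, and C. Oesterheld (2026). \emph{How many votes is a lie worth? Measuring strategyproofness through resource augmentation}. arXiv:2602.22838.

\bibitem[Dushnik and Miller(1941)]{Dushnik}
Dushnik, B. and E.\,W. Miller (1941). \emph{Partially ordered sets}. American Journal of Mathematics, \textbf{63(3)}, 600--610.

\bibitem[Fristrup and Keiding(1998)]{Fristrup}
Fristrup, P. and H. Keiding (1998). \emph{Minimal manipulability and interjacency for two-person social choice functions}. Social Choice and Welfare, \textbf{15}, 455--467.

\bibitem[Gibbard(1973)]{Gibbard}
Gibbard, A. (1973). \emph{Manipulation of voting schemes: a general result}. Econometrica, \textbf{41(4)}, 587--601.

\bibitem[Kelly(1993)]{Kelly}
Kelly, J.\,S. (1993). \emph{Almost all social choice rules are highly manipulable, but a few aren't}. Social Choice and Welfare, \textbf{10(2)}, 161--175.

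\bibitem[Pathak and S\"onmez(2013)]{Pathak}
Pathak, P.\,A. and T. S\"onmez (2013). \emph{School admissions reform in Chicago and England: comparing mechanisms by their vulnerability to manipulation}. American Economic Review, \textbf{103(1)}, 80--106.

\bibitem[Satterthwaite(1975)]{Satterthwaite}
Satterthwaite, M.\,A. (1975). \emph{Strategy-proofness and Arrow's conditions: existence and correspondence theorems for voting procedures and social welfare functions}. Journal of Economic Theory, \textbf{10(2)}, 187--217.

\bibitem[Teplova and Ianovski(2022)]{Teplova}
Teplova, D. and E. Ianovski (2022). \emph{Comparing the manipulability of approval voting and Borda}. Contributions to Game Theory and Management, \textbf{15}, 236--249. arXiv:2203.15494.

\end{thebibliography}
\end{document}
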